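\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\KE}{\textsc{Kidney Exchange}}
\newcommand{\RP}{\textsc{Rainbow Path}}
\newcommand{\OS}{\mathcal{O}^\star}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Kidney Exchange: A Deterministic $\OS((2+\eps)^t)$ Algorithm\\ via Short Cycles in Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kidney exchange arranges transplants along disjoint cycles of patient-donor pairs and along chains that start at altruistic donors, subject to length bounds on both. The best published algorithms for deciding whether at least $t$ patients can be served take $\OS(4^t)$ randomized time and $\OS(6.855^t)$ deterministic time. The special case of finding a directed path on $t$ vertices takes only $\OS(2^{t+o(t)})$ time. The gap arises because a cycle cannot be truncated, so every solution may serve far more than $t$ patients.

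We close this gap in the base of the exponent. For every fixed $\eps>0$, we solve the problem deterministically in time $\OS((2+\eps)^t)$, with both length bounds part of the input. The degree of the hidden polynomial depends on $\eps$. We show that a smallest solution which exceeds the target substantially is either one long cycle, in which case the problem is easy, or splits into parts of size at most about $t$ that can be searched for independently. The proof rests on a new theorem about digraphs: a large digraph with constant vertex expansion that has a cycle factor can be almost covered by disjoint cycles of sublinear length.
\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing donor with whom they are medically incompatible. Kidney exchange programs pool such pairs, so that the donor of one pair can give to the patient of another~\cite{Rap86,RSU04}. Transplants take place along cycles of pairs, or along chains started by altruistic donors. The operations of a cycle are performed simultaneously, which limits its length, and programs usually limit chains as well. The resulting clearing problem is NP-complete~\cite{ABS07}.

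The natural parameter is the number $t$ of patients to be served. Maiti and Dey~\cite{MD22} proved that the problem is fixed-parameter tractable in $t$, and several papers have since worked on the base of the exponent (Table~\ref{tab}). Banik, Bhore, Dey and Sahu~\cite{BBDS25} ask how far the running time can be improved.

There is a natural benchmark. Add to any digraph one altruistic donor compatible with every vertex, and forbid cycles. The problem then becomes \textsc{Directed $t$-Path}~\cite{BBDS25}, for which the best published unconditional base is $2$~\cite{Wil09,Ned25}. The best algorithms for \KE{} pay roughly the square of what their technique pays for paths. The reason, as Tian and Xiao~\cite{TX26} point out, is \emph{overshoot}. The only way to serve $t$ patients may be to use two cycles of length $t-1$, and an algorithm then has to keep $2t-2$ vertices distinct. A smallest solution may even be a single cycle of arbitrary length.

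We show that overshoot has essentially no effect on the base of the exponent.

\subsection{Our Contribution}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Reference & Running time & Type\\\hline\hline
Maiti and Dey~\cite{MD22} & $\OS(2^{O(t)})$ & deterministic\\\hline
H\'ebert-Johnson et al.~\cite{HLSS24} & $\OS(14.34^t)$ & deterministic\\\hline
H\'ebert-Johnson et al.~\cite{HLSS24} & $\OS(4^t)$ & randomized\\\hline
Tian and Xiao~\cite{TX26} & $\OS(6.855^t)$ & deterministic\\\hline
Theorem~\ref{thm:main} & $\OS((2+\eps)^t)$, any fixed $\eps>0$ & deterministic
\end{tabular}
\caption{Algorithms for \KE. Banik et al.~\cite{BBDS25} state a deterministic bound of $\OS(10.88^t)$. Their argument uses $t$ colors and does not account for overshoot; see~\cite{TX26}.}
\label{tab}
\end{table}

Our main result improves both the deterministic and the randomized bound.

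\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, \KE{} can be solved deterministically in time $\OS((2+\eps)^t)$. The degree of the hidden polynomial depends on $\eps$.
\end{theorem}

Any base below $2$ would give the same base for \textsc{Directed $k$-Path}. We do not claim that $2$ is optimal. In fact, our algorithm is a reduction to the multilinear detection problem behind the $2^k$ path algorithms, so progress on that problem carries over. In \RP{} we are given an acyclic digraph with a source and a sink, labels on some of its arcs, and an integer $k$. We must decide whether some source-sink path has exactly $k$ labeled arcs, all with different labels.

\begin{theorem}\label{thm:red}
Let $c\ge1$, and suppose that \RP{} can be solved deterministically in time $\OS(c^k)$. Then, for every fixed $\eps>0$, \KE{} can be solved deterministically in time $\OS((c+\eps)^t)$, with a polynomial whose degree depends on $\eps$.
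\end{theorem}

The main work is a theorem on digraphs. Expansion is defined in Section~\ref{sec:graphs}. The expansion constant may be arbitrarily small, and there is no assumption on degrees.

\begin{theorem}\label{thm:exp}
For all $\gamma,\eps\in(0,1]$, the following holds for sufficiently large $N$. Let $D$ be a $\gamma$-expander on $N$ vertices whose vertex set can be partitioned into directed cycles and at most $N/\log N$ directed paths. Then $D$ has disjoint directed cycles, each with at most $N^{0.9}$ vertices, that together cover at least $(1-\eps)N$ vertices.
\end{theorem}

The two are connected as follows. Suppose that a smallest solution exceeds $t$ by a constant factor. Cut its cycles into a large constant number of segments, and record which segments are joined by short paths. If segments holding noticeably more than $t$ vertices form an expander, Theorem~\ref{thm:exp} rearranges them into short cycles. Dropping some of these cycles gives a smaller solution, which is impossible. Hence deleting a few segments splits the solution into parts of size at most about $t$. After this deletion, a path that could replace a stretch of one part cannot meet a path that could replace a stretch of another. The parts can therefore be found separately, and their costs add rather than multiply.

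\subsection{Related Work}

Xiao and Wang~\cite{XW18} solve \KE{} in time $\OS(2^n)$ on $n$ vertices. The parameterized algorithms use color coding~\cite{MD22,BBDS25}, arithmetic circuits~\cite{HLSS24} and representative sets~\cite{TX26}. When cycles must be shorter than $t$, a smallest solution serves fewer than $2t$ patients, and a direct use of Nederlof's dynamic representative sets~\cite{Ned25} gives $\OS(4^{t+o(t)})$. Longer cycles are handled in~\cite{MD22,TX26} through \textsc{Long Directed Cycle}, for which the best published bounds are $\OS(4^k)$ randomized~\cite{Zeh16} and $\OS(4.884^k)$ deterministic~\cite{FLPSZ18}. We do not use that problem.

A deterministic $\OS(2^{k/g(k)})$ algorithm for \textsc{Directed $k$-Path}, with $g$ computable, nondecreasing and unbounded, would imply $\mathsf{FPT}=\mathsf{W[1]}$~\cite{ELSX26}. The same therefore holds for \KE. Subexponential bounds for a restricted short-cycle version, assuming subexponential algorithms for satisfiability, appear in~\cite{KPSXZ26}.

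Several of our tools adapt known ideas. The algorithm uses random separation~\cite{CCC06} in derandomized form, and orders the altruistic donors in the way Koutis and Williams~\cite{KW16} order one coordinate of a multidimensional matching. Decomposing and pruning expanders is standard; see, for example,~\cite{SW19}. Short augmenting paths in expanders go back to Motwani~\cite{Mot94}. Our hubs are a directed form of the clique minors found in graphs without small separators~\cite{AST90,PRS94}. Lo and Patel~\cite{LP18} also reroute cycle factors in expanding digraphs, under much stronger expansion and with the opposite aim of obtaining few cycles.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary, and $\Ent$ is the binary entropy function.

The \emph{compatibility graph} $G$ is a loopless digraph on $n$ vertices. No arc enters the set $\BB$ of \emph{altruistic vertices}, and the other vertices are called \emph{patients}. A \emph{chain} is a path that starts in $\BB$ and has at least one arc. Given bounds $\ell_p$ and $\ell_c$, an \emph{exchange} is a collection of disjoint chains of length at most $\ell_p$ and cycles of length at most $\ell_c$. Its \emph{size} is the number of patients it covers.

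\begin{definition}[\KE]
Given $(G,\BB,\ell_p,\ell_c,t)$, decide whether there is an exchange of size at least $t$.
\end{definition}

We call such an exchange a \emph{solution}, and a \emph{minimum solution} if its size is smallest possible. We assume $1\le t\le n$.

\subsection{Graph Theoretic Terminologies}\label{sec:graphs}

Paths and cycles are directed and simple, and cycles have at least two vertices. Length is the number of arcs, $\dist$ is directed distance, and disjoint means vertex-disjoint. The set $\Gamma(x)$ consists of $x$ and its out-neighbors, and $\Gamma(A)=\bigcup_{x\in A}\Gamma(x)$.

A \emph{separation} of a digraph is a partition $(A,S,B)$ of its vertices with no arc from $A$ to $B$. For $0<\gamma\le1$, it is \emph{$\gamma$-sparse} if $|S|<\gamma\min\{|A|,|B|\}$. A \emph{$\gamma$-expander} is a digraph with no $\gamma$-sparse separation. This property is preserved by adding arcs and by reversing all arcs.

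\subsection{Parameterized Complexity}

The notation $\OS$ hides factors polynomial in the input size. We use two known algorithms.

\begin{proposition}[Nederlof~{\cite[Theorem 1.2]{Ned25}}]\label{prop:ned}
\RP{} can be solved deterministically in time $\OS(2^{k+O(\sqrt{k}\log^2k)})$.
\end{proposition}

The cited theorem detects, in this time, a multilinear monomial of degree $k$ in a skew circuit over the Boolean semiring. To apply it, give the source the polynomial $1$. Give every other node $v$ the polynomial $P_v=\sum_{e=(u,v)}P_u\,x_e$, where $x_e$ is the variable of the label of $e$, or $1$ if $e$ is unlabeled. Then test the polynomial of the sink.

\begin{proposition}[Lopsided universal families~\cite{FLPS16}]\label{prop:sep}
Given an $n$-element set and integers $p,p'$, one can deterministically list, in time $\binom{p+p'}{p}2^{o(p+p')}n^{O(1)}$, a family of subsets with the following property. For all disjoint $X,X'$ with $|X|\le p$ and $|X'|\le p'$, some member contains $X$ and avoids $X'$.
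\end{proposition}

\section{A Deterministic $\OS((2+\eps)^t)$ Algorithm}\label{sec:alg}

In this section we prove Theorem~\ref{thm:red}, so we assume an $\OS(c^k)$ algorithm for \RP. Fix a small constant $\eta\in(0,1]$, and let $T$ be the size of a minimum solution. The algorithm has three steps, for the ranges $T\le(1+\eta)t$, $T\ge4t$ and $(1+\eta)t<T<4t$. We start with a simple fact.

\begin{lemma}\label{lem:min}
If $T>t$, then a minimum solution has no chain, and each of its cycles has length more than $T-t$. If $T\ge2t$, it is a single cycle.
\end{lemma}

\begin{proof}
Removing the last patient of a chain, or a cycle of length at most $T-t$, would give a smaller solution. If there are at least two cycles, then $T>2(T-t)$, that is, $T<2t$.
\end{proof}

\subsection{Solutions of Prescribed Size}

\begin{lemma}\label{lem:exact}
Each of the following can be done in time $\OS(c^k)$.
\begin{enumerate}
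\item[(a)] Decide whether there is an exchange of size exactly $k$.
\item[(b)] Given a digraph and triples $(u_j,v_j,k_j)$ with $\sum_jk_j=k$, find disjoint paths $P_j$ from $u_j$ to $v_j$ with exactly $k_j$ vertices, or report that there are none.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order $\BB$. We list the patients of an exchange one at a time: first the chains, in the order of their altruistic vertices, and then the cycles. A node $(i,u,v,j)$ records that $i\le k$ patients have been listed, and that the current walk starts at $u$, has reached the patient $v$, and has listed $j$ patients. We require $j\le\ell_p$ if $u\in\BB$, and $j\le\ell_c$ otherwise. The node is \emph{complete} if $u\in\BB$ or $(v,u)$ is an arc. It has arcs to the following nodes:
\begin{itemize}
\item $(i+1,u,v',j+1)$ for every arc $(v,v')$;
\item if $u\in\BB$, the node $(i+1,u',v',1)$ for every arc $(u',v')$ with $u'\in\BB$ later than $u$;
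\item if it is complete, the node $(i+1,v',v',1)$ for every patient $v'$.
\end{itemize}
The source has arcs of the last two kinds, with $i=0$ and any $u'\in\BB$. Each of these arcs is labeled $v'$. Complete nodes with $i=k$ have an unlabeled arc to the sink. Source-sink paths with distinct labels are exactly the listings of exchanges of size $k$.

(b) Let the node $(j,i,v)$ mean that $v$ is the $i$th vertex of $P_j$. We require $v=u_j$ if $i=1$, and $v=v_j$ if $i=k_j$. Join consecutive positions along the arcs of the digraph, and join the last node for $P_j$ to the first node for $P_{j+1}$. Add a source and a sink at the two ends, and label the arcs entering $(j,i,v)$ by $v$. To find a rainbow path, delete arcs one at a time whenever the answer remains yes.
\end{proof}

\subsection{Solutions with One Long Cycle}

\begin{lemma}\label{lem:long}
There is a polynomial-time algorithm that accepts only yes-instances and accepts whenever $T\ge4t$.
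\end{lemma}

\begin{proof}
For every four vertices $u_0,\dots,u_3$, compute shortest paths $Q_i$ from $u_i$ to $u_{i+1}$, with indices modulo $4$, if they exist. Follow $Q_0Q_1Q_2Q_3$ until a vertex repeats. Accept if the cycle closed at that moment has length between $t$ and $\ell_c$.

Suppose $T\ge4t$. By Lemma~\ref{lem:min}, a minimum solution is a single cycle $C$, so $\ell_c\ge T$. Hence no collection of disjoint cycles has total length in $[t,T)$. We claim that, for $u,v\in V(C)$,
\begin{equation}\label{eq:geo}
\dist_C(v,u)\ge2t\quad\Longrightarrow\quad\dist_G(u,v)=\dist_C(u,v).
\end{equation}

Suppose instead that a $u$-$v$ path $P$ is shorter than $\dist_C(u,v)$. Let $u=v_0,\dots,v_h=v$ be its vertices on $C$, in order, and let $P_i$ be its subpath from $v_{i-1}$ to $v_i$. Call $P_i$ a \emph{shortcut} if it is shorter than $\dist_C(v_{i-1},v_i)$. A shortcut and the part of $C$ from $v_i$ to $v_{i-1}$ form a cycle $C_i$. Its length is less than $T$, and hence less than $t$.

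Put $p_0=0$. Put $p_i=p_{i-1}-\dist_C(v_i,v_{i-1})$ if $P_i$ is a shortcut, and $p_i=p_{i-1}+\dist_C(v_{i-1},v_i)$ otherwise. Then $p_i\equiv\dist_C(u,v_i)\pmod T$, and $p_h$ is at most the length of $P$. Therefore $p_h\le\dist_C(u,v)-T\le-2t$. So the real intervals $[p_i,p_{i-1}]$ of the shortcuts cover $[-2t,0]$.

Take a minimal subcover and order it from left to right. The intervals in odd positions are pairwise disjoint, and so are those in even positions. One of these two families has total length at least $t$. Its intervals lie in $(-3t,t)$, so they remain disjoint modulo $T$. The corresponding cycles $C_i$ are therefore disjoint and have total length at least $t$. A minimal subfamily with total length at least $t$ has total length less than $2t$. This contradiction proves~\eqref{eq:geo}.

Now let $u_0,\dots,u_3$ cut $C$ into four paths of length at least $t$. By~\eqref{eq:geo}, each $Q_i$ has length $\dist_C(u_i,u_{i+1})$, and each $Q_iQ_{i+1}$ is a shortest walk, hence a path. Any $t$ consecutive arcs of $Q_0Q_1Q_2Q_3$ lie in some $Q_iQ_{i+1}$. The cycle found thus has length more than $t$ and at most $T\le\ell_c$.
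\end{proof}

\subsection{Searching for the Parts Independently}

For the remaining range we use the following lemma, which is proved in Section~\ref{sec:dec}.

\begin{lemma}[Decomposition]\label{lem:dec}
For all $\eta,\sigma\in(0,1]$ there are constants $M$ and $t_0$ with the following property. Let $t\ge t_0$, and let $\CC$ be a minimum solution of size $T$, where $(1+\eta)t<T<4t$. Then there are an integer $f$, a set $W_0\subseteq V(G)$, and a partition of the cycles of $\CC$ into at most $M$ subpaths, called \emph{fragments}, each with at most $f$ vertices and each assigned a \emph{class} in $\{0,\dots,9\}$, such that:
\begin{enumerate}
\item[(i)] $|W_0|\le\sigma t$, and $W_0\cap V(\CC)$ is the set of vertices of class $0$;
\item[(ii)] every class has at most $(1+\eta)t$ vertices;
\item[(iii)] for $1\le i<j$, the graph $G-W_0$ has no path of length at most $2f$ from a vertex of class $i$ to a vertex of class $j$.
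\end{enumerate}
\end{lemma}

Choose $\sigma\in(0,1]$ with $5\Ent(\sigma/5)<\eta$, and take $M$ and $t_0$ from the lemma. A \emph{skeleton} is a list of at most $M$ entries, grouped into cyclic sequences. An entry consists of a first vertex, a last vertex, a size in $[n]$ and a class. A skeleton is \emph{valid} if:
\begin{itemize}
\item the last vertex of each entry has an arc to the first vertex of the next entry in its sequence;
\item the sizes sum to at most $\ell_c$ in each sequence, and to at most $(1+\eta)t$ in each class;
\item all sizes together sum to at least $t$.
\end{itemize}
Let $\mathcal W$ be the family of Proposition~\ref{prop:sep} for the set $V(G)$, with $p=\lfloor\sigma t\rfloor$ and $p'=4t$. The algorithm runs the following steps, and rejects if none of them accepts.

\begin{enumerate}
\item Accept if there is an exchange of size $k$ for some $t\le k\le(1+\eta)t$. If $t<t_0$, test all $t\le k<4t$.
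\item Run the algorithm of Lemma~\ref{lem:long}.
\item For every valid skeleton and every $W\in\mathcal W$, apply Lemma~\ref{lem:exact}(b) \emph{separately to each class}, in $G[W]$ for class $0$ and in $G-W$ for the other classes. Accept if all calls succeed and all returned paths are pairwise disjoint.
\end{enumerate}

\begin{lemma}\label{lem:correct}
The algorithm accepts exactly the yes-instances.
\end{lemma}

\begin{proof}
Disjoint paths that fit a valid skeleton join up into a solution, so only yes-instances are accepted.

Suppose that Steps 1 and 2 do not accept a yes-instance. Then Lemma~\ref{lem:dec} applies to a minimum solution $\CC$. Consider the skeleton of its fragments, and a set $W\in\mathcal W$ that contains $W_0$ and avoids $V(\CC)\setminus W_0$. The fragments show that every call succeeds, although a call may return other paths.

The returned paths of class $0$ lie in $W$, and the others avoid $W$. Suppose that a returned path $P$ of class $i\ge1$ meets a returned path $P'$ of class $j>i$. Then $G-W_0$ has a walk of length less than $2f$ from the first vertex of $P$ to the last vertex of $P'$. These are vertices of $\CC$, of classes $i$ and $j$, contrary to (iii). So the returned paths are disjoint, and Step 3 accepts.
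\end{proof}

\subsection{Run Time Analysis}

\begin{proof}[Proof of Theorems~\ref{thm:red} and~\ref{thm:main}]
Step 1 takes time $\OS(c^{(1+\eta)t})$, and Step 2 takes polynomial time. There are $n^{O(M)}$ skeletons. Since $\binom{p+p'}{p}\le2^{5\Ent(\sigma/5)t}$, the family $\mathcal W$ is listed in time $\OS(2^{\eta t})$. Each skeleton and each $W$ require at most ten calls, each of cost $\OS(c^{(1+\eta)t})$. The total is $\OS((2^\eta c^{1+\eta})^t)$, which is $\OS((c+\eps)^t)$ for small enough $\eta$. With Lemma~\ref{lem:correct}, this proves Theorem~\ref{thm:red}. By Proposition~\ref{prop:ned}, its hypothesis holds for every $c>2$, which gives Theorem~\ref{thm:main}.
\end{proof}

\section{Decomposing a Minimum Solution}\label{sec:dec}

In this section we derive Lemma~\ref{lem:dec} from Theorem~\ref{thm:exp}. By Lemma~\ref{lem:min}, $\CC$ consists of $r\le4/\eta$ cycles, each of length more than $\eta t$. In particular, $\ell_c>\eta t$.

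Put $\theta=\eta/60$ and $\tau=\sigma/100$, and choose $\gamma>0$ with
\[
3\gamma\le\theta^2\tau/4\qquad\text{and}\qquad\Ent(6\gamma)\le\theta^2\tau/32 .
\]
Let $m_0$ be sufficiently large in terms of these constants, and let $t_0$ be sufficiently large in terms of $m_0$.

\subsection{The Segment Graph}

Let $L=\lceil T/m_0\rceil$. Cut every cycle of $\CC$ into paths of $L$ vertices and at most one shorter path. Call these paths \emph{segments}, and let $m$ be their number. Then
\[
m_0/2\le m\le m_0+r\qquad\text{and}\qquad t\le mL\le T+rL\le5t .
\]
Let $f=\lceil L/m^2\rceil\le2L/m^2$, and cut each segment into at most $m^2$ fragments of at most $f$ vertices. The number of fragments is at most the constant $M=(2m_0)^3$. We will assign classes to whole segments.

Let $H$ be the digraph whose nodes are the segments, with an arc from each segment to the next one on its cycle. It is a disjoint union of $r$ cycles.

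A \emph{chord} is a path of $G$ of length between $1$ and $2f$ whose ends lie on $\CC$ and whose internal vertices do not. Consider the ordered pairs of distinct segments in turn. For each pair, choose a chord from the first segment to the second that avoids the internal vertices of all previously chosen chords, if there is one. Let $K$ be the digraph on the segments whose arcs are the pairs that received a chord. Let $Y_0$ be the set of internal vertices of the chosen chords. Then $|Y_0|\le2fm^2\le4L$, and
\begin{equation}\label{eq:chord}
\text{every chord in $G-Y_0$ between distinct segments corresponds to an arc of $K$.}
\end{equation}

A cycle of $K$ need not give a cycle of $G$, since it may have to leave a segment before the point at which it enters. To avoid this, we declare each segment a \emph{sender}, a \emph{receiver} or \emph{neutral}. Let $K^*$ consist of $H$ and the arcs of $K$ from senders to receivers.

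\begin{claim}\label{cl:type}
The types can be chosen so that at most $3\theta m$ segments are not neutral and the following holds. If a set $A$ of segments has at most $3\gamma m$ out-neighbors outside $A$ in $K^*$, then the arcs of $K$ that leave $A$ have a vertex cover of size at most $\tau m$.
\end{claim}

\begin{proof}
Independently make each segment a sender with probability $\theta$, a receiver with probability $\theta$, and neutral otherwise. The first requirement holds with probability tending to $1$ as $m$ grows.

A set $A$ as in the claim is left by at most $3\gamma m$ arcs of $H$, and is entered by equally many. It is determined by these arcs and one bit for each cycle of $H$. So it belongs to a family of at most $2^{r+\Ent(6\gamma)m}$ sets that does not depend on the types.

Fix a set $A$ in this family for which the required cover does not exist. Then the arcs of $K$ leaving $A$ contain a matching of size more than $\tau m/2$. Its arcs go from a sender to a receiver independently, each with probability $\theta^2$. By the Chernoff bound, more than $\theta^2\tau m/4\ge3\gamma m$ of them do so, except with probability at most $e^{-\theta^2\tau m/16}$. A union bound over the family completes the proof.
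\end{proof}

\subsection{Excluding Large Expanders}

Fix such types, and put $h=(1+\eta)t/L\ge m/5$.

\begin{claim}\label{cl:noexp}
No set of more than $h$ segments induces a $\gamma$-expander in $K^*$.
\end{claim}

\begin{proof}
Suppose that $Z$ is such a set, and let $N=|Z|$. For $z\in Z$, let $z^+$ be the next element of $Z$ along $H$. Add the arc $(z,z^+)$ to $K^*[Z]$ whenever $z^+\ne z$ and $\dist_H(z,z^+)\le m^{0.05}$. This condition fails for at most $r+m^{0.95}\le N/\log N$ elements. Hence these arcs partition $Z$ into cycles and at most $N/\log N$ paths.

Theorem~\ref{thm:exp} gives disjoint cycles, each with at most $m^{0.9}$ nodes, that cover at least $(1-\eta/4)N$ nodes. Replace the added arcs by their paths in $H$, whose interiors are disjoint and avoid $Z$. We obtain disjoint cycles of $K^*$, each with at most $m^{0.95}$ nodes.

We now lift these cycles to $G$. Replace each arc of $H$ by the corresponding arc of $\CC$, and every other arc by its chosen chord. A segment is entered at its first vertex unless it is a receiver, and is left at its last vertex unless it is a sender. So we can always follow the segment from its entry to its exit, and a neutral segment is traversed completely. This gives disjoint cycles of $G$. Each has length at most
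\[
m^{0.95}(L+2f)\le10t/m^{0.05}\le\eta t<\ell_c .
\]
Since at most $r$ segments have fewer than $L$ vertices, the number of covered vertices is at least
\[
\bigl((1-\eta/4)N-3\theta m-r\bigr)L\ge(1+\eta/2)t-\eta t/4-5rt/m\ge t .
\]
A minimal subfamily that covers at least $t$ vertices is a solution of size less than $(1+\eta)t<T$. This contradicts the choice of $\CC$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We maintain a set $S$ of segments and an ordered partition of the other segments, such that no arc of $K^*$ goes from a part to a later part. Initially $S$ is empty and there is one part. While some part has more than $h$ segments, Claim~\ref{cl:noexp} gives a $\gamma$-sparse separation $(A,S',B)$ of the subgraph it induces. Replace the part by $A,B$, in this order, and add $S'$ to $S$.

Charge $|S'|$ evenly to the smaller of $A$ and $B$. A segment pays less than $\gamma$ each time, and the size of its part at least halves. As $h\ge m/5$, it pays at most three times. Thus $|S|\le3\gamma m\le\tau m$.

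Next, merge consecutive parts as long as their union has at most $h$ segments. Any two consecutive parts then have more than $m/5$ segments together, so we are left with parts $Z_1,\dots,Z_q$, where $q\le9$. For $i<q$, all out-neighbors of $Z_1\cup\dots\cup Z_i$ in $K^*$ lie in this set or in $S$. By Claim~\ref{cl:type}, the arcs of $K$ that leave this set have a vertex cover $S_i$ of size at most $\tau m$.

Give class $0$ to the segments in $S\cup S_1\cup\dots\cup S_{q-1}$, and class $i$ to the remaining segments of $Z_i$. Let $W_0$ consist of $Y_0$ and the vertices of class $0$. Then
\[
|W_0|\le9\tau mL+4L\le45\tau t+20t/m\le\sigma t,
\]
and each other class has at most $hL=(1+\eta)t$ vertices. This proves (i) and (ii).

Finally, cut a path that violates (iii) at its vertices on $\CC$. All these vertices have nonzero classes, so one of the resulting chords goes from a class $i\ge1$ to a higher class. By~\eqref{eq:chord}, it gives an arc of $K$ that leaves $Z_1\cup\dots\cup Z_i$ and has no end in $S_i$. This is a contradiction.
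\end{proof}

\section{Short Cycles in Directed Expanders}\label{sec:exp}

It remains to prove Theorem~\ref{thm:exp}. We first reserve a small part of $D$, a system of \emph{hubs}, through which any path between two hubs can be closed into a cycle. We then reroute the rest in a bounded number of rounds. Each round creates many paths between hubs, and by counting, half of them are short. Every round works at a much coarser scale than the previous one, so it damages almost none of the earlier work.

\subsection{Properties of Expanders}

Let $D$ be a digraph with vertex set $V$, and let $\pi$ be a permutation of $V$. The digraph $D_\pi$ has an arc $(x,x')$ whenever $x\ne x'$ and $\pi(x')\in\Gamma(x)$. To \emph{shift} $\pi$ along a path $x_0,\dots,x_j$ of $D_\pi$ is to replace it by the permutation $\pi'$ with
\[
\pi'(x_i)=\pi(x_{i+1})\ \text{ for }i<j,\qquad\pi'(x_j)=\pi(x_0),
\]
and $\pi'=\pi$ elsewhere. Note that $\pi'(x_i)\in\Gamma(x_i)$ for $i<j$.

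\begin{lemma}\label{lem:basic}
Let $D$ be a $\gamma$-expander on $N$ vertices. The following hold, with absolute hidden constants.
\begin{enumerate}
\item[(a)] If $|X|,|X'|\ge k>0$, then there are at least $\gamma k/2$ disjoint paths from $X$ to $X'$. There is also a path from $X$ to $X'$ of length $O(\log(2N/k)/\gamma)$.
\item[(b)] Let $|X|\ge\delta N>0$ and $d=\lceil4/(\gamma\delta)\rceil$. For all but at most $\delta N$ vertices $x$, we can choose a path from $x$ to $X$ with at most $d$ vertices, so that each vertex lies on at most $d$ chosen paths.
\item[(c)] If $|X|\le\gamma N/60$, then $D-X$ contains an induced $\gamma/4$-expander on at least $N-6|X|/\gamma\ge0.9N$ vertices.
\item[(d)] For every permutation $\pi$, the digraph $D_\pi$ is a $\gamma$-expander.
\item[(e)] If $\pi(x)\notin\Gamma(x)$ for at most $k$ vertices $x$, then changing $O(\sqrt{kN}/\gamma)$ values of $\pi$ gives a permutation $\pi'$ with $\pi'(x)\in\Gamma(x)$ for all $x$.
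\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $S$ meets all paths from $X$ to $X'$, then there is a separation $(A,S,B)$ with $X\setminus S\subseteq A$ and $X'\setminus S\subseteq B$. Thus $|S|\ge\gamma(k-|S|)$, so $|S|\ge\gamma k/2$, and Menger's theorem applies. Similarly, if $|A|\le N/2$ and $S=\Gamma(A)\setminus A$, then $|S|\ge\gamma(|A|-|S|)$, so $|\Gamma(A)|\ge(1+\gamma/2)|A|$. Within the stated number of steps, the out-ball of $X$ and the in-ball of $X'$ both have more than $N/2$ vertices, and hence meet.

(b) While more than $\delta N$ vertices lack a path, take $\gamma\delta N/2$ or more disjoint paths from them to $X$. At most $N/d\le\gamma\delta N/4$ of these have more than $d$ vertices. Choose the others. This is repeated at most $d$ times.

(c) Start with $U=V\setminus X$. While $D[U]$ has a $\gamma/4$-sparse separation $(A,S,B)$, remove from $U$ the set $S$ and the smaller of $A$ and $B$. Let $A^*,S^*,B^*$ be the unions of the removed sets of each kind, and put $p=\max\{|A^*|,|B^*|\}$. Then $|S^*|\le\gamma p/2$. Both $(A^*,X\cup S^*,U\cup B^*)$ and $(A^*\cup U,X\cup S^*,B^*)$ are separations of $D$, so
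\begin{equation}\label{eq:prune}
|X|+\gamma p/2\ge\gamma\min\{p,|U|\}.
\end{equation}
We show by induction that $p\le2|X|/\gamma$. This implies $N-|U|\le6|X|/\gamma\le N/10$. After one further removal we then have $|U|\ge0.9N/2.25=0.4N$, and so $p\le0.6N$. If $p>|U|$, then~\eqref{eq:prune} gives $|X|\ge\gamma N/10$, which is false. Otherwise~\eqref{eq:prune} gives $p\le2|X|/\gamma$.

(d) If $(A,S,B)$ is a separation of $D_\pi$, then $\Gamma(A)\subseteq\pi(A\cup S)$. In the separation $(A,\Gamma(A)\setminus A,V\setminus\Gamma(A))$ of $D$, the second set therefore has size at most $|S|$, and the third has size at least $|B|$.

(e) Let $X=\{x:\pi(x)\notin\Gamma(x)\}$ have size $j\ge1$. If $j\ge2$, split $X$ evenly and shift along a shortest path of $D_\pi$ from one half to the other. If $X=\{x\}$, shift along a shortest path of $D_\pi$ from $x$ to an in-neighbor of $x$ in $D_\pi$. In both cases $X$ shrinks. By (a) and (d), we change $O(\log(2N/j)/\gamma)=O(\sqrt{N/j}/\gamma)$ values. Summing over $j\le k$ gives the bound.
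\end{proof}

\subsection{Reserving the Hubs}

From now on $\gamma$ and $\eps$ are fixed, $D$ is as in Theorem~\ref{thm:exp}, and $N\to\infty$. Hidden constants may depend on $\gamma$ and $\eps$. Put $s=\lceil N^{3/4}\rceil$ and $w=\lceil\log N\rceil$. Let $\alpha\le\min\{\gamma/200,\eps/3\}$ be a positive constant, to be fixed in Lemma~\ref{lem:init}.

\begin{lemma}\label{lem:hubs}
There is a constant $\beta\in(0,\alpha]$, depending only on $\gamma$ and $\alpha$, such that $D$ contains:
\begin{itemize}
\item disjoint sets, called \emph{hubs}, each inducing a strongly connected subgraph on between $s$ and $2s$ vertices, whose union $R$ satisfies $\beta N\le|R|\le2\alpha N$;
\item for each ordered pair of distinct hubs, a path of length $O(\log N)$ from the first to the second, called a \emph{link}, such that the interiors of the links are disjoint and avoid $R$.
\end{itemize}
\end{lemma}

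\begin{proof}
We first choose provisional hubs. While their union has fewer than $\alpha N$ vertices, Lemma~\ref{lem:basic}(c) gives a $\gamma/4$-expander on at least $0.9N$ vertices outside it. This expander has diameter $O(\log N)$. Starting from one of its vertices, repeatedly add shortest paths to and from a new vertex, until the set has at least $s$ vertices. This set is the next provisional hub. In the end, their union $R_0$ has between $\alpha N$ and $2\alpha N$ vertices.

Let $U\subseteq V\setminus R_0$ induce a $\gamma/4$-expander, with $|U|\ge0.9N$. Apply Lemma~\ref{lem:basic}(b), with target $U$ and $\delta=\alpha/4$, to $D$ and to its reverse. At least $\alpha N/2$ vertices of $R_0$ receive both a path to $U$ and a path from $U$. These paths have at most $d=O(1)$ vertices, and each vertex lies on at most $2d$ of them.

Select each provisional hub independently with probability $p=1/(4d)$. A vertex with both paths is \emph{live} if its hub is selected and its paths meet no other selected hub. This has probability at least $p(1-2dp)=p/2$. Fix a selection with at least $p\alpha N/4$ live vertices. The hubs are the selected sets that have at least $ps/16$ live vertices. The other selected sets contain at most $(2\alpha N/s)(ps/16)=p\alpha N/8$ live vertices, so we can take $\beta=p\alpha/8$.

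There are at most $\sqrt N$ pairs of hubs, and we build their links one at a time. Let $Y$ be the set of internal vertices of the links built so far. Then $|Y|=O(\sqrt N\log N)=o(s)$. By Lemma~\ref{lem:basic}(c), some $U'\subseteq U\setminus Y$ with $|U\setminus U'|=o(s)$ induces a $\gamma/16$-expander. Only $o(s)$ of the chosen paths meet $Y\cup(U\setminus U')$. So the first hub has a live vertex whose path to $U$ avoids this set, and the second has a live vertex whose path from $U$ avoids it. Join these two paths by a shortest path in $D[U']$. The resulting walk has length $O(\log N)$ and avoids $Y$ and all other hubs. It therefore contains a link.
\end{proof}

Let $Y$ denote the set of internal vertices of all links, so $|Y|=o(N)$.

\begin{definition}
A \emph{configuration} is a pair $(\pi,J)$, where $\pi$ is a permutation of $V$ and $J\subseteq V$, such that:
\begin{enumerate}
\item[(i)] $\pi(x)\in\Gamma(x)$ for every $x\notin J$;
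\item[(ii)] the vertices $b$ and $\pi(b)$, for $b\in J$, lie in $2|J|$ different hubs, which are called \emph{used};
\item[(iii)] $\pi$ fixes every other vertex of $R\cup Y$.
\end{enumerate}
Its \emph{pieces} are the weakly connected components of the digraph on $V$ with the arcs $(x,\pi(x))$ for $x\notin J$. We write $\Phi_\mu(\pi,J)$ for the number of vertices that lie in pieces with at most $\mu$ vertices.
\end{definition}

A piece is a fixed point of $\pi$, a cycle of $D$, or a path of $D$ from $\pi(J)$ to $J$. We call such a path an \emph{ear}. The cycles avoid $R\cup Y$, and an ear meets $R\cup Y$ exactly in its two ends.

\begin{lemma}\label{lem:init}
If $\alpha$ is small enough in terms of $\gamma$ and $\eps$, then there is a configuration $(\pi,\emptyset)$ with at most $\eps N/3$ fixed points.
\end{lemma}

\begin{proof}
We have $|R\cup Y|\le3\alpha N\le\gamma N/60$. So some set $U$ disjoint from $R\cup Y$ induces a $\gamma/4$-expander and has $|V\setminus U|\le18\alpha N/\gamma$. In the given partition of $V$ into cycles and paths, all but at most $k=19\alpha N/\gamma$ vertices of $U$ have a successor in $U$. Extend this successor map to a permutation of $U$, apply Lemma~\ref{lem:basic}(e) in $D[U]$, and fix all vertices outside $U$. The number of fixed points is at most $2k+O(\sqrt{kN}/\gamma)$, where the hidden constant is absolute. For small $\alpha$ this is at most $\eps N/3$.
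\end{proof}

\subsection{One Round of Rerouting}

\begin{lemma}\label{lem:round}
There are constants $q\in\mathbb N$ and $\kappa>0$ such that the following holds for large $N$. Let $(\pi,J)$ be a configuration with $|J|\le N/(s\sqrt w)$, and let $\mu\ge2s$ be an integer with $\Phi_\mu(\pi,J)\le(1-\beta)N$. Then there is a configuration $(\pi',J')$ with at most $O(N/w)$ additional fixed points such that
\[
|J'|\le|J|+N/(sw)\qquad\text{and}\qquad\Phi_{\mu w^{q+2}}(\pi',J')\ge\Phi_\mu(\pi,J)+\kappa N .
\]
\end{lemma}

\begin{proof}
Put
\[
\delta=\gamma\beta/12,\qquad d=\lceil4/(\gamma\delta)\rceil,\qquad q=\lceil d/\delta\rceil,\qquad\kappa=\delta/(17d),\qquad\mu_i=\mu w^i .
\]
Let $\Lambda$ be the union of the pieces with more than $\mu$ vertices, so $|\Lambda|\ge\beta N$. Call a piece \emph{huge} if it has more than $\mu_{q+2}$ vertices. If at least $\delta N$ vertices of $\Lambda$ lie outside the huge pieces, then $(\pi',J')=(\pi,J)$ already works. Assume otherwise.

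Call a vertex \emph{deep} if its piece is huge and, in case this piece is an ear, the vertex is more than $\mu_{q+1}$ steps from both ends. There are at most $N/\mu_{q+2}$ huge pieces, so all but $(\delta+o(1))N$ vertices of $\Lambda$ are deep.

Partition $V\setminus\Lambda$ into \emph{blocks}. Each unused hub is a block, and so is each remaining piece outside $\Lambda$. Every block is a union of pieces and has at most $\mu$ vertices. Let $F$ be the union of $Y$ and the used hubs. Then $|F|\le|Y|+4s|J|=o(N)$.

All paths chosen below are paths of $D_\pi$, which is a $\gamma$-expander by Lemma~\ref{lem:basic}(d).

\medskip\noindent\textbf{Entry paths.}
Lemma~\ref{lem:basic}(a) gives at least $6\delta N$ disjoint paths from $R$ to $\Lambda$. Shorten each so that only its first vertex is in $R$ and only its last vertex is in $\Lambda$. Discard the paths with more than $d$ vertices, of which there are at most $N/d\le\delta N$. Also discard those that meet $F$ or do not end at a deep vertex. At least $(4\delta-o(1))N$ \emph{entry paths} remain. Write $E_z$ for the entry path ending at $z$, and $X_z$ for the union of the blocks it meets. The path $E_z$ starts in an unused hub, so it has at least one arc. All its vertices other than $z$ lie in $X_z$.

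\medskip\noindent\textbf{Exit paths.}
By Lemma~\ref{lem:basic}(b), all but $\delta N$ vertices $x$ have an \emph{exit path} $Q_x$ from $x$ to $R$ with at most $d$ vertices, and each vertex lies on at most $d$ exit paths. We stop each exit path at its first vertex in $R$.

For $i\in[q]$, call a vertex $x$ of a huge piece \emph{$i$-bad} if $Q_x$ contains $\pi^j(x)$ for some $j$ with $\mu_i<j\le\mu_{i+1}$. The vertices $\pi^j(x)$ with $1\le j\le\mu_{q+1}$ are distinct, so $x$ is $i$-bad for at most $d$ values of $i$. Fix an $i$ for which at most $dN/q\le\delta N$ vertices are $i$-bad. Discard their exit paths, and all exit paths that meet $F$. Now at most $(2\delta+o(1))N$ vertices have no exit path.

\medskip\noindent\textbf{Pairing entries with exits.}
Choose an integer $\rho\in(\mu_i,2\mu_i]$ uniformly at random. Each set $X_z$ has at most $d\mu$ vertices, so it meets at most $d^2\mu$ exit paths. The probability that $\pi^{-\rho}(z)$ is the start of one of them is at most $d^2\mu/\mu_i\le d^2/w$. Fix a $\rho$ for which this happens for at most $d^2N/w=o(N)$ entry paths.

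Call the end $z$ of an entry path a \emph{candidate} if $\pi^{-\rho}(z)$ has an exit path that avoids $X_z$, and denote this exit path by $Q^z$. Since $\pi^{-\rho}$ is injective, there are at least $(2\delta-o(1))N\ge\delta N$ candidates.

Put $\lambda=\mu_{i+1}-2\mu_i$. Then $\mu w\le\lambda\le\mu_{q+1}$ and $\rho=O(\lambda/w)$. For a candidate $z$, define
\[
I_z=\{\pi^j(z):-\rho\le j\le\lambda\}\qquad\text{and}\qquad I_z^+=\{\pi^j(z):1\le j\le\lambda\}.
\]
As $z$ is deep, $I_z$ lies in the piece of $z$ and avoids $R\cup Y$. As $\pi^{-\rho}(z)$ is not $i$-bad, the path $Q^z$ avoids $I_z^+$.

The \emph{footprint} of $z$ is the union of $I_z$, the vertices of $Q^z$, and the at most $2d$ blocks met by $E_z$ or $Q^z$. We count the candidates $z'$ whose footprint meets that of $z$:
\begin{itemize}
\item at most $3\lambda$ have $I_{z'}\cap I_z\ne\emptyset$;
\item at most $4d\lambda$ have $Q^{z'}$ meeting $I_z$, or $Q^z$ meeting $I_{z'}$;
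\item at most $d^2$ have $Q^{z'}$ meeting $Q^z$;
\item at most $2d(d+1)\mu=o(\lambda)$ share a block with $z$, since each vertex lies on at most $d+1$ entry and exit paths.
\end{itemize}
The total, including $z$ itself, is at most $8d\lambda$. We can therefore greedily choose $g$ candidates with disjoint footprints, where
\begin{equation}\label{eq:g}
\frac{\delta N}{8d\lambda}\le g\le\frac N\lambda .
\end{equation}
The upper bound holds because the sets $I_z$ are disjoint.

\medskip\noindent\textbf{Rerouting.}
Since $x\in\Gamma(x)$, the digraph $D_\pi$ has the arc $(x,\pi^{-1}(x))$ for every $x$ that is not fixed. For each chosen $z$, consider the walk $z,\pi^{-1}(z),\dots,\pi^{-\rho}(z)$ followed by $Q^z$. Shorten it to a path with the same ends. This path avoids $X_z$, so putting $E_z$ in front of it gives a path $P_z$.

The path $P_z$ lies in the footprint of $z$ and avoids $I_z^+$. It meets $R\cup Y$ only in its first vertex $a_z$ and its last vertex $b_z$. These lie in unused hubs, which are different because $X_z$ contains the hub of $a_z$. Both hubs belong to the footprint.

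Obtain $\pi'$ by shifting $\pi$ along all the disjoint paths $P_z$, and obtain $J'$ by adding all the vertices $b_z$ to $J$. We have $\pi'(b_z)=\pi(a_z)=a_z$, so $(\pi',J')$ is a configuration. By~\eqref{eq:g}, we added at most $N/(sw)$ vertices to $J$. We changed at most $g(\rho+2d)=O(N/w)$ values of $\pi$, which bounds the number of new fixed points.

\medskip\noindent\textbf{The new ears.}
Fix a chosen $z$. We claim that the $\pi'$-predecessor of every $v\in X_z$ lies in $X_z\cup J'$. Let $u=\pi^{-1}(v)$. If $u\in J$, then $\pi'(u)=v$ and we are done. Otherwise $u$ lies in the same piece as $v$, and hence in $X_z$. There are three cases.
\begin{itemize}
\item If $u$ is not on $E_z$, then it is on none of the shifted paths, and $\pi'(u)=v$.
\item If $u=a_z$, then $\pi'(b_z)=v$, and $b_z\in J'$.
\item Otherwise $\pi'$ maps the vertex before $u$ on $E_z$, which lies in $X_z$, to $v$.
\end{itemize}
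This proves the claim.

The vertex before $z$ on $E_z$ lies in $X_z\setminus J'$, and $\pi'$ maps it to $\pi(z)$. Follow $\pi'$ backwards from $\pi(z)$. By the claim, we stay in $X_z$ until we reach the first vertex of an ear. We do reach one, since otherwise the whole $\pi'$-orbit of $\pi(z)$ would lie in $X_z$, whereas $\pi(z)\in\Lambda$.

Thus $\pi(z)$ lies on an ear of $(\pi',J')$, and it is the first vertex of $\Lambda$ on that ear. In particular, different chosen candidates give different ears. The ear contains all of $I_z^+$, because this set avoids $J'$ and all shifted paths.

\medskip\noindent\textbf{Counting.}
We have found $g$ disjoint ears, each containing at least $\lambda$ vertices of $\Lambda$. At least half of them have at most $2N/g\le16d\lambda/\delta\le\mu_{q+2}$ vertices. These short ears contain at least $g\lambda/2\ge\delta N/(16d)$ vertices of $\Lambda$, none of which was counted by $\Phi_\mu(\pi,J)$.

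Every old piece outside $\Lambda$ that avoids the chosen footprints is still a piece. The other old pieces outside $\Lambda$ contain at most $2d\mu g=o(N)$ vertices. The net gain is therefore at least $\delta N/(16d)-o(N)\ge\kappa N$.
\end{proof}

\subsection{Closing the Ears}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Start with the configuration of Lemma~\ref{lem:init} and $\mu=2s$. While $\Phi_\mu\le(1-\beta)N$, apply Lemma~\ref{lem:round} and multiply $\mu$ by $w^{q+2}$. Each round increases $\Phi_\mu$ by at least $\kappa N$, so there are at most $1/\kappa$ rounds. Hence $|J|\le N/(\kappa sw)\le N/(s\sqrt w)$ throughout, as the lemma requires.

At the end, $\mu=N^{3/4+o(1)}$. Fewer than $\beta N\le\eps N/3$ vertices lie in pieces with more than $\mu$ vertices, and there are at most $(\eps/3+o(1))N$ fixed points. Discard all these pieces. The remaining cycles and ears cover at least $(1-\eps)N$ vertices.

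Consider a remaining ear from $a$ to $b$. Close it into a cycle by a path inside the hub of $b$, the link from that hub to the hub of $a$, and a path inside the hub of $a$. All ends of ears lie in different hubs, and the remaining pieces meet $R\cup Y$ nowhere else. So all the resulting cycles are disjoint. Each has at most $\mu+4s+O(\log N)\le N^{0.9}$ vertices.
\end{proof}

\section{Conclusion}

We have shown that, for every fixed $\eps>0$, \KE{} can be solved deterministically in time $\OS((2+\eps)^t)$. Up to $\eps$, this is the best published unconditional base for its special case \textsc{Directed $k$-Path}. Any deterministic improvement for \RP{} carries over by Theorem~\ref{thm:red}.

The degree of our polynomial factor is very large, so the algorithm is not practical. Is there an algorithm with running time $2^{t+o(t)}n^{O(1)}$, where the degree is an absolute constant?

A second question concerns \textsc{Long Directed Cycle}. Our argument does not apply to it, because we replace long cycles by many short ones. A natural first step would be to decide whether the hypotheses of Theorem~\ref{thm:exp} also force a single cycle on $(1-\eps)N$ vertices. Finally, we do not know whether the bound $N^{0.9}$ in that theorem can be made polylogarithmic.

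\end{document}
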